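# A SHORT PROOF OF MAMMEN'S EXPANSION FOR RESIDUALS IN HIGH-DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

> Mammen (1996) expanded the empirical distribution function of the residuals in a linear model with $p=o(n^{3/5})$ parameters, uniformly on compact intervals and up to an error $o_P(n^{-1/2})$. He assumed a balanced design, i.i.d. errors with a smooth positive density, and an approximately linear estimator whose fitted values are uniformly accurate and insensitive to the positions of the errors inside a short window. We give a short, self-contained proof of the full theorem. His conditioning argument is kept. The long analysis that follows it is replaced by a martingale decomposition and a covering argument, both resting on one elementary inequality. The exponential moment condition on the influence function is relaxed to a fourth moment.

*AMS subject classifications.* Primary 62G30; secondary 62J05, 60G42.

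*Key words and phrases.* Residual empirical process, increasing dimension, martingales, covering argument.

## 1. Introduction.

Residuals carry the imprint of the estimator that produced them. If a linear model has $p$ parameters and $n$ observations, this imprint can shift their empirical distribution function by an amount of order $p/n$. Once $p^2/n\to\infty$, such a shift exceeds the sampling error. Theorem 1 of Mammen (1996) computes it for $p=o(n^{3/5})$, under conditions on the design, the errors and the estimator that are recalled in Section 2. This paper gives a simpler proof of that theorem.

For fixed $p$ the theory goes back to Koul (1969); see also Loynes (1980) and Koul (1992). Portnoy (1986) found the effect of large $p$ on the finite-dimensional distributions in the case of M-estimators. Later work treats other designs in smaller dimensions. Chen and Lockhart (2001) study least squares with an intercept and an otherwise arbitrary design when $p^3\log^2p/n\to0$. Tan, Guo and Zhu (2022) study weighted residual processes when $p^3\log^4n/n\to0$. The shift is negligible in those ranges. We know of no proof of Mammen's theorem other than the original one.

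That proof has two parts. The first conditions on the errors outside a short window, and thereby replaces indicators by smooth functions with random weights. The second and much longer part evaluates the weighted sum. It uses moments of a bilinear form whose order grows with $n$, and the variance of a cubic form. We keep the first part and show that neither calculation is needed in the second.

Section 2 states the theorem. Section 3 compares the two proofs and identifies the borrowed ideas. The proof is in Section 4.

## 2. Expansion of the residual distribution function.

Let

$$Y_i=X_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n,$$

with nonrandom $X_i\in\mathbb R^p$ and i.i.d. errors having distribution function $F$ and density $f$. The dimension $p\ge1$, the design and $\theta$ may vary with $n$. For an estimator $\hat\theta$ put

$$\hat F_n(t)=\frac1n\sum_{i=1}^n\mathbf I(Y_i-X_i^T\hat\theta\le t),\qquad \tilde F_n(t)=\frac1n\sum_{i=1}^n\mathbf I(\varepsilon_i\le t).$$

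Throughout, we write

$$L=\log n,\qquad \gamma=\sqrt{p/n}\,L^2 .$$

The assumptions are numbered as in Mammen (1996). The first three concern the design.

**(A1)** $\sum_i X_iX_i^T=I_p$.

**(A2)** $\max_i\|X_i\|^2=O(p/n)$.

**(A3)** $p^2/n=o(n^{1/5})$, that is, $p=o(n^{3/5})$.

The next two describe the estimator through an influence function $\chi$ and a nonrandom bias $b=b_n\in\mathbb R^p$.

**(A4)** $\|\hat\theta-\theta-\sum_iX_i\chi(\varepsilon_i)\|=O_P(p/\sqrt n)$, where $E\chi(\varepsilon_1)=0$.

**(A5)** $\|b\|=O(p/\sqrt n)$ and $\max_i|X_i^T(\hat\theta-\theta-b)|=O_P(\sqrt{p/n}\,L^{3/2})$.

The functions $f$ and $\chi$ satisfy the following conditions.

**(A6)** $f$ is strictly positive and has a bounded second derivative.

**(A7′)** $\chi$ is Lipschitz on compact intervals, and $E\chi^4(\varepsilon_1)<\infty$.

Mammen's condition (A7) requires a bounded derivative of $\chi$ and a Laplace transform of $\chi(\varepsilon_1)$ that is finite near zero. It implies (A7′).

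The last assumption says that the fit hardly depends on where the errors in a short window are located.

**(A8)** There are a sequence $\kappa_n\to\infty$ and random vectors $\hat\theta(t)$, $t\in\kappa_n^{-1}n^{-1/2}\mathbb Z$, such that:

(i) $\hat\theta(t)$ is a function of the set $I(t)=\{i:|\varepsilon_i-X_i^Tb-t|\ge\gamma\}$ and of $(\varepsilon_i)_{i\in I(t)}$;

(ii) for every $C>0$, with $T_{n,C}=\kappa_n^{-1}n^{-1/2}\mathbb Z\cap[-C,C]$,

$$\max_{t\in T_{n,C}}\max_i|X_i^T(\hat\theta(t)-\hat\theta)|=o_P(n^{-1/2}).$$

**THEOREM 1.** *Under* (A1)–(A6), (A7′) *and* (A8), *for every* $0<C<\infty$,

$$\sup_{|t|\le C}\left|\sqrt n\,\big(\hat F_n(t)-\tilde F_n(t)\big)-\Delta(t)\right|=o_P(1),$$

*where*

$$\Delta(t)=\frac{f(t)}{\sqrt n}\sum_{i=1}^nX_i^T(\hat\theta-\theta)+\frac p{\sqrt n}\Big[f(t)\chi(t)+\tfrac12f'(t)E\chi^2(\varepsilon_1)\Big].$$

Since (A7) implies (A7′), this contains Theorem 1 of Mammen (1996).

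## 3. Discussion of the argument.

Conditioning attaches to observation $i$ a weight $1+\xi_i$, where $\xi_i$ is centered and $|\xi_i|=O(1/\gamma)$. The difficulty is that these weights and $\hat\theta$ depend on the same errors. Mammen's Step 3 deals with this in his displays (4.6)–(4.26). We make two changes.

*The linear term.* This is a bilinear form in the $\xi_i$ and the $\chi(\varepsilon_j)$. Mammen bounds its off-diagonal part by the inequality of Whittle (1960) for moments of order about $2\log n$, using Stirling's formula and the exponential moment in (A7). Four further estimates treat the diagonal. In Step 4 below, the centered form is a sum of three martingales. A single random variable, which does not depend on $t$, bounds all their increments and conditional variances, and only its expectation is needed.

*The nonlinear term.* Mammen expands $F$ to second order inside the weighted sum and replaces $\hat\theta$ by its linear approximation. He then needs the mean and variance of a cubic form, a calculation that he describes as lengthy and omits. We make the second-order expansion only in the unweighted sum, where (A1) turns the quadratic term into $\|\hat\theta-\theta\|^2$. The weighted nonlinear remainder is bounded in Step 5 uniformly over a nonrandom set of parameter values. The dependence between the weights and the estimator then plays no role in that term.

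The reduction to a grid, Steps 1 and 2, the use of the variance in Step 3 and the coordinatewise bound at the start of Step 5 follow Mammen. They are proved here in full. The general tools are classical. Lemma 1 is a crude form of the inequalities of Fuk (1973) and Freedman (1975); see Corollary 2.3 of Fan, Grama and Liu (2012) for a sharper version. Martingale decompositions of quadratic forms are familiar from Hall (1984) and de Jong (1987). For covering arguments see Pollard (1984).

Assumption (A8) enters only in Step 2, and it cannot be omitted. To see this, take $p=j^4$ groups of $k=j^3$ observations, $j\to\infty$, with $X_i=k^{-1/2}e_g$ in group $g$, where $e_g$ is the $g$th unit vector. Let the errors be standard normal, and let $\theta=b=0$ and $\chi=0$. Let $N_g$ count the observations of group $g$ in $(0,1/k]$, and put $\hat\theta_g=k^{-1/2}\mathbf I(N_g>0)$. Then (A1)–(A7) hold. With $c=f(0)$, however, Chebyshev's inequality gives

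$$n\big(\hat F_n(0)-\tilde F_n(0)\big)-\sqrt n\,\Delta(0)=\sum_g\big[N_g-c\,\mathbf I(N_g>0)\big]=p\,\big(ce^{-c}+o_P(1)\big),$$

and $p/\sqrt n\to\infty$.

## 4. Proof of Theorem 1.

We split $n(\hat F_n-\tilde F_n)$ into five sums on a grid. Two of them produce $\sqrt n\,\Delta$ and three are negligible. Monotonicity then fills the gaps in the grid.

Fix $C$ and let $n$ be large. The letter $K$ denotes constants that do not depend on $n$, $i$ or $t$. Write $\chi_i=\chi(\varepsilon_i)$, $\sigma^2=E\chi_1^2$, $H_{ij}=X_i^TX_j$ and $h_i=H_{ii}$. By (A1),

$$\sum_i(X_i^Tv)^2=\|v\|^2\quad(v\in\mathbb R^p),\qquad\sum_jH_{ij}^2=h_i,\qquad\sum_ih_i=p.\tag{4.1}$$

Put

$$U=\sum_jX_j\chi_j,\qquad V=\hat\theta-\theta-b,\qquad R=V-U,\qquad a_i=X_i^TV.$$

By (A4) and (A5),

$$\|R\|=O_P(p/\sqrt n),\qquad P\big(\max_i|a_i|\le\gamma\big)\to1.\tag{4.2}$$

Let $\rho=\gamma+\max_i|X_i^Tb|=\gamma+O(p^{3/2}/n)$. Assumption (A3) gives

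$$\rho=o(n^{-1/10}),\qquad p\rho+p\gamma L=o(\sqrt n),\qquad\frac{p^3L^2}{n\gamma}=\frac{p^{5/2}}{\sqrt n}=o(n).\tag{4.3}$$

Let $\delta$ be the smallest integer multiple of $\kappa_n^{-1}n^{-1/2}$ that is at least $1/n$, and let $T=\delta\mathbb Z\cap[-C-1,C+1]$. Then $\delta=o(n^{-1/2})$, $\#T=O(n)$ and $T\subset T_{n,C+1}$. For two random functions of $t$, the symbol $\approx$ means that their difference is $o_P(\sqrt n)$ uniformly on $T$.

For $t\in T$ define, suppressing the dependence on $t$,

$$t_i=t+X_i^Tb,\qquad D_i=\mathbf I(|\varepsilon_i-t_i|<\gamma),\qquad\pi_i=ED_i,\qquad\xi_i=D_i/\pi_i-1.$$

All points within distance $\rho$ of $T$ lie in $[-C-2,C+2]$. On this interval $f$, $f'$ and $\chi$ are bounded and Lipschitz, and $f$ is bounded away from zero. The $\xi_i$ are independent and centered, and

$$\gamma/K\le\pi_i\le K\gamma,\qquad|\xi_i|\le K/\gamma,\qquad E\xi_i^2\le K/\gamma.\tag{4.4}$$

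Set $\Phi_i(a)=F(t_i+a)-F(t_i)$ and

$$Z_i(a)=\mathbf I(\varepsilon_i\le t_i+a)-\mathbf I(\varepsilon_i\le t_i)-(1+\xi_i)\Phi_i(a).$$

The $i$th residual is at most $t$ exactly when $\varepsilon_i\le t_i+a_i$. Hence

$$n\big(\hat F_n(t)-\tilde F_n(t)\big)=S_1+S_2+S_3+S_4+S_5,\tag{4.5}$$

where

$$\begin{aligned}
S_1&=\sum_i\big[\mathbf I(\varepsilon_i\le t_i)-\mathbf I(\varepsilon_i\le t)-F(t_i)+F(t)\big],\\
S_2&=\sum_iZ_i(a_i),\\
S_3&=\sum_i\big[F(t_i+a_i)-F(t)\big],\\
S_4&=\sum_i\xi_if(t_i)X_i^TU,\\
S_5&=\sum_i\xi_i\big[\Phi_i(a_i)-f(t_i)X_i^TU\big].
\end{aligned}$$

We use one maximal inequality.

**LEMMA 1.** *Let $m,w,\ell$ be positive nonrandom sequences with $\ell\to\infty$, and let $\mathcal A=\mathcal A_n$ be a nonrandom finite set with $\log\#\mathcal A=O(\ell)$. For each $\alpha\in\mathcal A$ let $(\zeta_{\alpha i})_{i\le n}$ be square integrable martingale differences for a filtration $(\mathcal F_{\alpha i})_{0\le i\le n}$. Put $W_\alpha=\sum_iE(\zeta_{\alpha i}^2\mid\mathcal F_{\alpha,i-1})$. If*

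$$\max_{\alpha,i}|\zeta_{\alpha i}|=O_P(m)\quad\text{and}\quad\max_\alpha W_\alpha=O_P(w),$$

*then*

$$\max_\alpha\Big|\sum_i\zeta_{\alpha i}\Big|=O_P\big(\sqrt{w\ell}+m\ell\big).$$

PROOF. For every real $x$ we have $e^{\min(x,1)}\le1+x+x^2$. Successive conditioning therefore gives, for every real $\lambda$,

$$E\exp\Big(\sum_i\min(\lambda\zeta_{\alpha i},1)-\lambda^2W_\alpha\Big)\le1.$$

For $M\ge1$ let $\Omega_M$ be the event that $|\zeta_{\alpha i}|\le Mm$ and $W_\alpha\le Mw$ for all $\alpha$ and $i$. Put $r=\sqrt{w\ell}+m\ell$ and $\lambda=\pm\ell/(Mr)$. On $\Omega_M$ we have $|\lambda\zeta_{\alpha i}|\le1$ and $\lambda^2W_\alpha\le\ell$. By Markov's inequality,

$$P\Big(\Omega_M\cap\Big\{\max_\alpha\Big|\sum_i\zeta_{\alpha i}\Big|>2M^2r\Big\}\Big)\le2\,\#\mathcal A\;e^{-M\ell}.$$

For large $M$ the right side tends to zero, and $\limsup_nP(\Omega_M^c)$ is as small as we wish. □

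In particular, consider a nonrandom family of $e^{O(\ell)}$ pairs $(t,y)\in T\times\mathbb R^n$ with $\|y\|\le r_2$ and $\max_i|y_i|\le r_\infty$. By (4.4) and the lemma,

$$\max_{(t,y)}\Big|\sum_i\xi_iy_i\Big|=O_P\big(r_2\sqrt{\ell/\gamma}+r_\infty\ell/\gamma\big).\tag{4.6}$$

**Step 1.** *Proof of $S_1\approx0$.* For nonrandom $s_i$ with $|s_i|\le\rho$, Lemma 1 with $m=1$, $w=n\rho$ and $\ell=L$ gives

$$\sum_i\big[\mathbf I(\varepsilon_i\le t+s_i)-\mathbf I(\varepsilon_i\le t)\big]\approx\sum_i\big[F(t+s_i)-F(t)\big],\tag{4.7}$$

because $\rho L\to0$. Take $s_i=X_i^Tb$.

**Step 2.** *Proof of $S_2\approx0$.* Apply (4.6) with $y_i=1$ and $\ell=L$. Since $L/\gamma\le\sqrt n$, we get $\max_T|\sum_i\xi_i|=o_P(n)$. Thus

$$\max_T\sum_iD_i/\pi_i=O_P(n),\qquad\max_T\sum_iD_i=O_P(n\gamma).\tag{4.8}$$

By (A8)(ii) there is a nonrandom $\eta=o(n^{-1/2})$ such that, with probability tending to one, $|X_i^T(\hat\theta(t)-\hat\theta)|\le\eta$ for all $i$ and all $t\in T$. Let $a_i^\pm$ be the point of $[-\gamma,\gamma]$ nearest to $X_i^T(\hat\theta(t)-\theta-b)\pm\eta$. By (4.2), with probability tending to one,

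$$a_i^-\le a_i\le a_i^+\le a_i^-+2\eta\qquad\text{for all } i \text{ and all } t\in T.$$

The indicator in $Z_i(a)$ increases with $a$, and $\Phi_i$ is Lipschitz on $[-\gamma,\gamma]$. On this event, therefore,

$$\sum_iZ_i(a_i^-)-K\eta\sum_i\frac{D_i}{\pi_i}\ \le\ S_2\ \le\ \sum_iZ_i(a_i^+)+K\eta\sum_i\frac{D_i}{\pi_i}.$$

The terms containing $\eta$ are $\approx0$ by (4.8).

Let $\mathcal G_t$ be the $\sigma$-field generated by the pairs $(D_i,(1-D_i)\varepsilon_i)$, $i\le n$. By (A8)(i), the $a_i^\pm$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the errors with $D_i=1$ are independent, with densities $f/\pi_i$ on $(t_i-\gamma,t_i+\gamma)$. For these indices $Z_i(a_i^\pm)$ has conditional mean zero and modulus at most one. For the other indices it vanishes almost surely.

Lemma 1 now applies with the filtrations $\mathcal G_t\vee\sigma(\varepsilon_1,\dots,\varepsilon_i)$. By (4.8) we may take $m=1$, $w=n\gamma$ and $\ell=L$. Since $\gamma L\to0$, we obtain $\sum_iZ_i(a_i^\pm)\approx0$.

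**Step 3.** *Proof of*

$$S_3\approx f(t)\sum_iX_i^T(\hat\theta-\theta)+\tfrac12p\sigma^2f'(t).$$

With probability tending to one, $\max_i|X_i^T(\hat\theta-\theta)|\le\rho$. Taylor's formula and (4.1) then give, uniformly on $T$,

$$S_3=f(t)\sum_iX_i^T(\hat\theta-\theta)+\big[\tfrac12f'(t)+O(\rho)\big]\,\|\hat\theta-\theta\|^2.$$

The variable $\|U\|^2=\sum_{i,j}H_{ij}\chi_i\chi_j$ has mean $p\sigma^2$ and variance

$$\operatorname{Var}(\chi_1^2)\sum_ih_i^2+2\sigma^4\sum_{i\ne j}H_{ij}^2\le Kp.$$

Hence, by (A4) and (A3),

$$\|\hat\theta-\theta\|^2=p\sigma^2+O_P\big(\sqrt p+p^{3/2}/\sqrt n+p^2/n\big)=p\sigma^2+o_P(\sqrt n).$$

The claim follows because $p\rho=o(\sqrt n)$.

**Step 4.** *Proof of $S_4\approx pf(t)\chi(t)$.* Put $c_i=f(t_i)\xi_i$. This is a centered function of $\varepsilon_i$ with $|c_i|\le K/\gamma$, and $S_4=\sum_{i,j}c_iH_{ij}\chi_j$. Only the diagonal contributes to the mean. Since $E\chi_i=0$,

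$$ES_4=\sum_ih_if(t_i)\,E(\chi_i\mid D_i=1)=pf(t)\chi(t)+O(p\rho)\approx pf(t)\chi(t).$$

With $A_i=\sum_{j<i}H_{ij}\chi_j$ and $B_i=\sum_{j>i}H_{ij}\chi_j$,

$$S_4-ES_4=\sum_ic_iA_i+\sum_ic_iB_i+\sum_ih_i\big(c_i\chi_i-E(c_i\chi_i)\big).$$

The first and third sums are martingales when the errors are revealed in the order $1,\dots,n$. The second is a martingale in the reverse order. The variable

$$Q=\sum_i\big(A_i^2+B_i^2+h_i^2\chi_i^2\big)$$

does not depend on $t$, and $EQ=\sigma^2\sum_{i,j}H_{ij}^2=\sigma^2p$. In each of the three martingales, every squared increment and the sum of the conditional variances are at most

$$K\gamma^{-2}(Q+EQ)=O_P(p/\gamma^2)=O_P(n/L^4).$$

Lemma 1 with $m^2=w=n/L^4$ and $\ell=L$ gives $\max_T|S_4-ES_4|=O_P(\sqrt n/L)$, which proves the claim.

**Step 5.** *Proof of $S_5\approx0$.* Let $g_i(a)=\Phi_i(a)-f(t_i)a$. Then

$$S_5=R^T\sum_i\xi_if(t_i)X_i+\sum_i\xi_ig_i(X_i^TV).\tag{4.9}$$

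For the first term, apply (4.6) with $y_i=f(t_i)X_{ik}$, $k=1,\dots,p$. By (A1) and (A2) we may take $r_2=K$, $r_\infty=K\sqrt{p/n}$ and $\ell=L$. So the coordinates of $\sum_i\xi_if(t_i)X_i$ are $O_P(\sqrt{L/\gamma})$, uniformly in $k$ and $t$. By the Cauchy–Schwarz inequality, (4.2) and (4.3), the first term is uniformly

$$O_P\Big(\sqrt{p^3L/(n\gamma)}\Big)=o_P(\sqrt n).$$

For the second term, consider the nonrandom set

$$\mathcal V=\Big\{v\in\mathbb R^p:\ \max_i|X_i^Tv|\le\gamma,\ \ \sum_i(X_i^Tv)^4\le Lp^2/n\Big\}.$$

By (4.1), (4.2), (A2) and (A3),

$$E\sum_i(X_i^TU)^4\le3E\chi_1^4\sum_ih_i^2=O(p^2/n),$$

$$\sum_i(X_i^TR)^4\le\|R\|^4\max_ih_i=O_P(p^5/n^3)=o_P(p^2/n).$$

As $V=U+R$, these bounds and (4.2) show that $P(V\in\mathcal V)\to1$. It is thus enough to bound $\sum_i\xi_ig_i(X_i^Tv)$ uniformly over $t\in T$ and $v\in\mathcal V$.

For $|a|\le\gamma$ we have $|g_i(a)|\le Ka^2$ and $|g_i'(a)|\le K\gamma$. Let $\mathcal N$ be a maximal subset of $\mathcal V$ whose points are more than $1/n$ apart. By (4.1), $\mathcal V$ lies in the ball of radius $\sqrt n$, so comparing volumes gives $\#\mathcal N\le(1+2n^{3/2})^p$. Each $v\in\mathcal V$ is within $1/n$ of some $v'\in\mathcal N$. Since $|\xi_ig_i'|\le K$ on $[-\gamma,\gamma]$, replacing $v$ by $v'$ changes the sum by at most

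$$K\sum_i|X_i^T(v-v')|\le K\sqrt n\,\|v-v'\|\le K/\sqrt n.$$

Now apply (4.6) with $y_i=g_i(X_i^Tv)$, $v\in\mathcal N$. By the definition of $\mathcal V$ we may take $r_2^2=KLp^2/n$, $r_\infty=K\gamma^2$ and $\ell=pL$. By (4.3),

$$\max_{t\in T,\,v\in\mathcal N}\Big|\sum_i\xi_ig_i(X_i^Tv)\Big|=O_P\Big(\sqrt{p^3L^2/(n\gamma)}+p\gamma L\Big)=o_P(\sqrt n).$$

Both terms of (4.9) are therefore $\approx0$.

**Step 6.** *From the grid to the interval.* Put $\Psi=n\tilde F_n+\sqrt n\,\Delta$. By (4.5) and Steps 1–5, $n\hat F_n\approx\Psi$.

Since $\delta\le\rho$ and $n\delta=o(\sqrt n)$, formula (4.7) with $s_i=\delta$ gives $n(\tilde F_n(t+\delta)-\tilde F_n(t))\approx0$. On $[-C-1,C+1]$ the function $\sqrt n\,\Delta$ has Lipschitz constant at most

$$K\Big(\Big|\sum_iX_i^T(\hat\theta-\theta)\Big|+p\Big)=O_P(n).$$

Hence the largest oscillation of $\Psi$ between consecutive points of $T$ is $o_P(\sqrt n)$. Every point of $[-C,C]$ lies between two such points, and $\hat F_n$ is nondecreasing. It follows that

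$$\sup_{|t|\le C}|n\hat F_n(t)-\Psi(t)|=o_P(\sqrt n).$$

Dividing by $\sqrt n$ proves the theorem. □

## REFERENCES

CHEN, G. and LOCKHART, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.* **29** 748–762.

DE JONG, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

FAN, X., GRAMA, I. and LIU, Q. (2012). Hoeffding's inequality for supermartingales. *Stochastic Process. Appl.* **122** 3545–3559.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

FUK, D. KH. (1973). Some probabilistic inequalities for martingales. *Sibirsk. Mat. Zh.* **14** 185–193.

HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

KOUL, H. (1969). Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression. *Ann. Math. Statist.* **40** 1950–1979.

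KOUL, H. (1992). *Weighted Empiricals and Linear Models*. IMS, Hayward, CA.

LOYNES, R. M. (1980). The empirical distribution function of residuals from generalised regression. *Ann. Statist.* **8** 285–298.

MAMMEN, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* **24** 307–335.

POLLARD, D. (1984). *Convergence of Stochastic Processes*. Springer, New York.

PORTNOY, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. *Ann. Statist.* **14** 1152–1170.

TAN, F., GUO, X. and ZHU, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. Preprint, arXiv:2201.12537.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.
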